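# How Many Examples Are Needed to Find Essential Attributes Efficiently

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider $m=2^{\beta K}$ random binary vectors, labeled by a random Boolean function of $K=\Theta(\log n)$ unknown attributes out of $n$. The data determine these attributes as soon as $\beta>1/2$. We show that the threshold for polynomial time algorithms is instead $\beta=1$, assuming that it is hard to find a few vectors of low rank planted among random vectors over a finite field. For $\beta>1$ the greedy algorithm succeeds. For $1/2<\beta<1$, no polynomial time algorithm finds a support set noticeably smaller than one chosen without looking at the data. The more familiar assumption that sparse parities are hard to learn from few examples already makes the exponent $1/2$ unattainable. Without any assumption, we give an algorithm for $1/2<\beta<1$ that examines about $(2-2\beta)K$ attributes at a time, and a matching lower bound for statistics of this kind.

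## 1 Introduction

We consider a set $T$ of positive examples and a set $F$ of negative examples, described by binary attributes indexed by $V=\{1,\dots,n\}$. Let $x[S]$ denote the projection of a vector $x$ on $S\subseteq V$. The set $S$ is a *support set* if no positive example has the same projection as a negative one [9]. If the labels depend only on a set $H$ of $K$ essential attributes, one hopes to recover $H$ as a small support set.

Boros, Horiyama, Ibaraki, Makino and Yagiura [7] asked how large the data set must be for this to work. They computed that accidental support sets of size $K$ disappear once $|T||F|$ exceeds about $2^K\ln\binom nK$. They then tested heuristics on data labeled by a random function of $K$ hidden attributes. The statistical question has since been settled by Beretta, Harms and Koch [3]: at constant accuracy, the optimal number of examples is of order $\sqrt{2^K\log\binom nK}+\log\binom nK$. Thus the attributes can be identified from about the square root of the $2^K$ examples needed to learn the function. The algorithm of [3], however, tries all $\binom nK$ sets.

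This paper asks whether an efficient algorithm can realize any part of this saving in the random model of [7].

Random functions are the standard easy case of the problem, since each essential attribute is slightly correlated with the label [6, 15]. Arpe and Reischuk [2] characterized, in Fourier terms, the functions on which the greedy algorithm succeeds given enough examples. For this reason, hardness results that hold for every polynomial sample size, such as the recent one of Vardi [19], do not apply here. Gaps between statistical and computational sample sizes are known for cryptographically constructed concept classes [18] and for problems such as sparse principal components [4]. We know of no earlier result of this kind for random functions of few attributes.

Write $m=2^{\beta K}$ for the number of examples. Our main result (Theorem 5) says that, for every $1/2<\beta<1$, no polynomial time algorithm finds $H$, or even a support set of size $(2\beta-\varepsilon)K$. It is tight in two ways. Any fixed set of $(2\beta+\varepsilon)K$ attributes is a support set with high probability, and the greedy algorithm recommended in [7] finds $H$ when $\beta>1$ (Theorem 1). So the greedy algorithm has the optimal exponent, and finding the attributes efficiently takes essentially as many examples as learning the whole function.

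The main result is conditional. It assumes that a sparse version of the problem of learning a subspace with noise [10] is hard. We have not derived this assumption from a more common one. From the well-studied assumption that sparse parities are hard to learn from few examples, we obtain the weaker conclusion that $2^{(1/2+o(1))K}$ examples do not suffice (Theorem 6). Unconditionally, we show in Section 4 that examining sets of slightly more than $(2-2\beta)K$ attributes reveals $H$, whereas sums of arbitrary measures of smaller sets do not even detect its presence.

The main tool is a reduction (Theorem 4) that produces error-free examples of a random function without knowing which attributes are essential. The difficulty is that two examples agreeing on these unknown attributes must never get opposite labels. Our reduction knows, for each example, a short list of candidates for its projection on $H$, and it assigns equal labels whenever two lists meet. Most of the equalities so imposed are superfluous, but we prove that they are statistically invisible.

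## 2 Random data and measures of separation

We write $\log$ for the logarithm to base 2. Fix constants $0<\alpha\le1$ and $\beta>1/2$. Unless stated otherwise,
$$K=\lfloor\alpha\log n\rfloor,\qquad m=\lfloor2^{\beta K}\rfloor .$$
"With high probability" (whp) refers to $n\to\infty$, and the *distance* between distributions is total variation distance.

A data set is a sequence of examples $(x^t,y^t)\in\{0,1\}^n\times\{\pm1\}$, $t=1,\dots,m$. The multisets $T$ and $F$ consist of the vectors labeled $+1$ and $-1$, respectively. In both of the following models, the vectors $x^t$ are independent and uniform.

- In the *planted model* $\mathcal P$, a $K$-set $H\subseteq V$ and a function $f:\{0,1\}^H\to\{\pm1\}$ are chosen uniformly, and $y^t=f(x^t[H])$. This is the random function model of [7, Section 6.1] without dependent attributes.
- In the *null model* $\mathcal P_0$, the labels are independent uniform signs.

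Two examples *collide on* $S$ if their projections on $S$ are equal. Let $\nu(S)$ be the number of unordered colliding pairs, and let $h_0(S)$ be the number of those with opposite labels. We use the measure $\theta$ of [7] and a signed variant of it:
$$\theta(S)=|T||F|-h_0(S),\qquad \kappa(S)=\nu(S)-2h_0(S).$$
Thus $\kappa(S)$ is the sum of $y^ty^{t'}$ over the colliding pairs.

For $I\subseteq V$, let $\chi_I(x)=(-1)^{\sum_{j\in I}x_j}$ and $\hat f(I)=\mathbf E_x\big(f(x[H])\chi_I(x)\big)$. We abbreviate $I\cup\{j\}$ to $I+j$.

## 3 Probabilistic analysis

We first describe the small support sets of the planted model. The description follows from the analysis of exhaustive search in [3], which we state as a lemma.

**Lemma 1 ([3])** *There is a constant $c_0$ with the following property. Let $0<\delta\le1/2$, and suppose that the labeling function differs from every function of $x[S]$ on at least a fraction $\eta$ of all vectors. Given at least $c_0\eta^{-1}\big(\sqrt{2^{|S|}\ln(1/\delta)}+\ln(1/\delta)\big)$ uniform examples, $S$ is a support set with probability at most $\delta$.*

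**Lemma 2** *Let $0<\varepsilon<2\beta-1$. Under $\mathcal P$, whp every support set of size at most $(2\beta-\varepsilon)K$ contains $H$. Any fixed set of size at least $(2\beta+\varepsilon)K$ is whp a support set.*

**Proof:** By Hoeffding's inequality, whp for every $j\in H$, the function $f$ changes its value along at least a third of the $2^{K-1}$ cube edges in direction $j$. Then Lemma 1 applies with $\eta=1/6$ to every $S\not\supseteq H$. Take $\delta=n^{-2\beta K-1}$, so that $\ln(1/\delta)=O(K^2)$. For $|S|\le(2\beta-\varepsilon)K$ the required number of examples is $o(m)$, and a union bound proves the first claim. The second follows from $\mathbf E(\nu(S))=\binom m22^{-|S|}$. ■

Consequently, any support set $S$ of size at most $(2\beta-\varepsilon)K$ reveals $H$ whp:
$$H=\{j\in S\mid S\setminus\{j\}\text{ is not a support set}\}.\tag{1}$$
The restriction $\beta>1/2$ is natural. For $\beta<1/2$, whp no two examples collide on $H$, and the data carry essentially no information about $H$.

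## 4 Algorithms

### 4.1 Greedy algorithm

Algorithm $\theta$-GREEDY of [7] starts from $S=\emptyset$ and adds an attribute $j$ maximizing $\theta(S+j)$, until $S$ is a support set. We use the Fourier viewpoint of [2], and keep track of the sample size. For $S\subset H$ and $j\in H\setminus S$, let
$$\omega(S,j)=\sum_{I\subseteq S}\hat f(I+j)^2 .$$
The next lemma is proved in the Appendix.

**Lemma 3** *Whp, $\omega(S,j)\ge2^{|S|-K}K^{-5}$ holds for all such $S$ and $j$.*

**Theorem 1** *If $m\ge K^72^K$, then $\theta$-GREEDY outputs $H$ whp under $\mathcal P$.*

**Proof:** Let $a_I=\frac1m\sum_ty^t\chi_I(x^t)$ and $b_I=\frac1m\sum_t\chi_I(x^t)$. The indicator of $x[S]=x'[S]$ equals $2^{-|S|}\sum_{I\subseteq S}\chi_I(x)\chi_I(x')$. Summing it with weights $(1-y^ty^{t'})/4$ over all ordered pairs of examples gives
$$h_0(S)=m^22^{-|S|-2}\sum_{I\subseteq S}(b_I^2-a_I^2).$$
Hence the algorithm chooses a $j$ that maximizes the gain $\sum_{I\subseteq S}(a_{I+j}^2-b_{I+j}^2)$.

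By Hoeffding's inequality, there is an $\eta$ with $\eta^2=O(K/m)$ such that whp
$$|a_{I+j}-\hat f(I+j)|\le\eta,\qquad |b_{I+j}|\le\eta$$
for all $I\subseteq H$ and $j\in V\setminus I$. Let $S\subset H$. The gain of any $j\notin H$ is at most $2^{|S|}\eta^2$. The gain of any $j\in H\setminus S$ is at least $\omega(S,j)/2-2^{|S|+1}\eta^2$, which is larger by Lemma 3. So only attributes of $H$ are chosen. By Lemma 2, applied to the first $2^K$ examples, the algorithm does not stop before $S=H$. ■

### 4.2 Enumeration algorithm

With fewer than $2^K$ examples, time can be traded for data. Let $\mu=\binom m22^{-K}$.

> $\kappa$-ENUMERATION
>
> **Input:** A data set and integers $K$ and $d$.
>
> **Step 1:** Mark every $S\subseteq V$ with $|S|=d$ and $\kappa(S)\ge3\mu/4$.
>
> **Step 2:** Output the union of the marked sets.

The analysis uses a standard tail bound and some collision counts. Lemma 5 is proved in the Appendix.

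**Lemma 4 ([16, Theorem 9.23])** *If $P$ is a polynomial of degree at most 2 in independent uniform signs and $u\ge2e$, then $\mathbf{Prob}(|P|>u\|P\|_2)\le e^{-u/e}$.*

**Lemma 5** *Let $1/2<\beta<1$. Whp the following hold.*

(i) *$\nu(S)=O(K^6m^22^{-|S|})$ for all $S$ with $|S|\le K$.*

(ii) *Every value of $x^t[H]$ occurs $O(K^3)$ times.*

(iii) *$\nu(H)=(1+o(1))\mu$, and $\nu(H+j)=(\frac12+o(1))\mu$ uniformly over $j\notin H$.*

**Theorem 2** *Let $1/2<\beta<1$, $2-2\beta<\delta<1$ and $d=\lceil\delta K\rceil$. Then $\kappa$-ENUMERATION runs in time $n^{d+O(1)}$ and outputs $H$ whp under $\mathcal P$.*

**Proof:** Fix $H$ and vectors $x^t$ satisfying Lemma 5; the function $f$ is still uniform. For $|S|=d$ we have
$$\kappa(S)=\nu(S\cup H)+\sum_{\{z,z'\},\ z\ne z'}a_{zz'}f(z)f(z'),$$
where $a_{zz'}$ counts the pairs that collide on $S$ and have projections $z,z'$ on $H$. Here $a_{zz'}=O(K^6)$ and $\sum a_{zz'}\le\nu(S)$, so the last sum has norm $O(K^6m2^{-d/2})$.

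Apply Lemma 4 with $u=K^3$ to all $2^{O(K^2)}$ sets $S$. Whp all these sums are $O(K^9m2^{-d/2})$, which is $o(\mu)$ because $\delta>2-2\beta$. By Lemma 5(iii), $\kappa(S)=(1+o(1))\mu$ if $S\subseteq H$, and $\kappa(S)\le(\frac12+o(1))\mu$ otherwise. ■

### 4.3 Limits of local measures

Call a function $\Psi$ of the data *$d$-local* if it is a sum of terms, each depending only on the labels and on at most $d$ attributes. Examples are the polynomials of degree $d$, and the number of $d$-sets on which some measure of separation exceeds a threshold. In particular, the number of sets marked by $\kappa$-ENUMERATION is $d$-local.

The next theorem shows that the value of $d$ in Theorem 2 is essentially optimal for such statistics. Its proof uses the low degree method [12], in the coordinate form of [14].

**Theorem 3** *Let $\beta<1$ and $d\le(2-2\beta)K$. Uniformly over all $d$-local $\Psi$,*
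$$|\mathbf E_{\mathcal P}(\Psi)-\mathbf E_{\mathcal P_0}(\Psi)|\le o(1)\sqrt{\mathbf{Var}_{\mathcal P_0}(\Psi)} .$$

**Proof:** Under $\mathcal P_0$ the data are uniform bits, and all norms below refer to $\mathcal P_0$. For a function $\Phi$ of the data, let $\Phi^{=S}$ be the sum of its Fourier terms that involve exactly the attributes in $S$, together with any labels. Then $\Psi^{=S}=0$ for $|S|>d$.

Let $\Lambda_H$ be the likelihood ratio of $\mathcal P$ given $H$, and let $\Lambda=\mathbf E_H(\Lambda_H)$. By the Cauchy–Schwarz inequality it suffices to prove
$$\sum_{|S|\le d}\|\Lambda^{=S}\|_2^2=1+o(1).\tag{2}$$

We have $\Lambda_H^{=S}=0$ unless $S\subseteq H$. Let $S\subseteq H$ and $|S|=i$, and let $f_S(u)$ be the mean of $f$ given $x[S]=u$. The conditional expectation of $\Lambda_H$, given the labels and the attributes in $S$, is $\mathbf E_f\prod_t(1+y^tf_S(x^t[S]))$. Its norm bounds that of $\Lambda_H^{=S}$. With an independent copy $f'$ of $f$, we get
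$$\|\Lambda_H^{=S}\|_2^2\le\mathbf E\Big(1+2^{-i}\sum_uf_S(u)f'_S(u)\Big)^m\le\big(\mathbf E\,e^{\lambda\xi\xi'}\big)^{2^i}.$$
Here $\lambda=m2^{-K}=o(1)$, and $\xi,\xi'$ are independent sums of $2^{K-i}$ uniform signs, scaled to variance 1. For a standard Gaussian $Z$,
$$\mathbf E\,e^{\lambda\xi\xi'}\le\mathbf E\,e^{\lambda^2\xi^2/2}=\mathbf E\,e^{\lambda\xi Z}\le\mathbf E\,e^{\lambda^2Z^2/2}=(1-\lambda^2)^{-1/2}\le e^{\lambda^2}.$$
Now $\lambda^22^d\le1$ and $\mathbf{Prob}(S\subseteq H)\le(K/n)^i$. By the triangle inequality, the sum in (2) is at most
$$e^{\lambda^2}+e\sum_{i\ge1}\binom ni\Big(\frac Kn\Big)^{2i}\le e^{\lambda^2}+e\,(e^{K^2/n}-1)=1+o(1).\qquad■$$

## 5 Simulation of the planted model

We now turn to arbitrary algorithms. This section shows, without any assumption, that the planted model can be generated from a planted codeword of any code with large distance.

Let $\Sigma=\{0,1\}^r$ and $q=2^r$. A code $\mathcal D\subseteq\Sigma^L$ is *$g$-separated* if any two distinct words agree in fewer than $g$ positions. In that case $|\mathcal D|\le q^g$.

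In the *planted codeword problem*, the code $\mathcal D$ is known and a vector $h\in\{1,\dots,W\}^L$ is unknown. A *table* is an array $w\in\Sigma^{L\times W}$ in which $(w_{1,h_1},\dots,w_{L,h_L})$ is a uniform word of $\mathcal D$ and all other entries are independent and uniform. The task is to find $h$ from independent tables.

The following algorithm assumes $K=rL$ and $n\ge KW$.

> SIMULATION
>
> **Input:** The code $\mathcal D$ and tables $w^1,\dots,w^m$.
>
> **Step 1:** For each $t$, choose independent uniform permutations $\pi^t_1,\dots,\pi^t_L$ of $\Sigma$. Let $x^t$ consist of the $LW$ blocks $\pi^t_i(w^t_{ij})$, each of $r$ bits, followed by $n-KW$ uniform bits.
>
> **Step 2:** Write $\pi^t(a)=(\pi_1^t(a_1),\dots,\pi_L^t(a_L))$, and compute the lists $A_t=\{\pi^t(a)\mid a\in\mathcal D\}$.
>
> **Step 3:** Join $t$ and $t'$ by an edge if $A_t\cap A_{t'}\ne\emptyset$. Give each connected component an independent uniform sign, and let $y^t$ be the sign of the component of $t$.
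>
> **Step 4:** Permute the $n$ attributes uniformly at random, and output the examples.

Let $H$ be the set of the $K$ attributes that come from the blocks $(i,h_i)$, $i=1,\dots,L$. Knowing the permutation of Step 4, one can read off $h$ from $H$.

The key lemma says that labels which are constant on the components of a hidden sparse graph look independent. Its proof, given in the Appendix, starts from the correspondence between spin correlations and connectivity that is familiar from the random cluster model [11].

**Lemma 6** *Let $\Gamma$ be a random graph on a fixed set $U$ of at most $m$ vertices, let $s\ge2$, and let $mp\le1/4$. Suppose that every forest on $U$ with $\ell$ edges, whose trees have at most $s+1$ vertices each, is contained in $\Gamma$ with probability at most $p^\ell$. Give each component of $\Gamma$ an independent uniform sign. Then the distribution of the resulting vector in $\{\pm1\}^U$ is within distance $2mp+m(emp)^s$ of the uniform one.*

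For $\beta<1$, define the constants
$$\zeta=1-\beta,\qquad s=\lceil4/\zeta\rceil,\qquad\gamma=\frac{\zeta}{2(s+3)}.\tag{3}$$

**Theorem 4** *Let $\mathcal D$ be $g$-separated with $g\le\gamma L$, and let $q\ge\max\{2s,2^{1/\gamma}\}$. Then SIMULATION runs in time $O(n^3)$. For every $h$, the joint distribution of $H$ and the output is within distance $O(2^{-\zeta K/2})$ of that under $\mathcal P$. The implied constants do not depend on $\mathcal D$ or $L$.*

**Proof:** The lists have at most $mq^g\le n^2$ members in total, so the components can be found by sorting. This gives the time bound. By Step 4, it suffices to compare the two distributions for a fixed $H$.

Let $c^t\in\mathcal D$ be the word planted in $w^t$, and let $z^t=\pi^t(c^t)=x^t[H]$. Given the words $c^t$, the vectors $z^t$ are independent and uniform. Given the words, the permutations and the labels, all attributes outside $H$ are independent and uniform. Moreover $z^t\in A_t$, so $z^t=z^{t'}$ implies $y^t=y^{t'}$. It remains to show that the labels of the *distinct* values among the $z^t$ are nearly independent and uniform.

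Some value occurs more than $s$ times with probability at most $m^{s+1}2^{-sK}\le2^{-3K}$. Fix all $c^t$ and $z^t$ so that this does not happen. The permutations are still independent, and $\pi^t_i$ is uniform subject to $\pi_i^t(c_i^t)=z_i^t$. Let $U$ be the set of distinct values. Let $\Gamma$ be the graph on $U$ obtained from that of Step 3 by merging examples with equal values. We verify the condition of Lemma 6 with
$$p=s^2q^{2g}(q-s)^{-(L-sg)}.$$

Disjoint trees depend on disjoint sets of permutations. So it suffices to treat one tree $\Theta$ with $\ell\le s$ edges.

A *point* of a vertex $u\in U$ is a pair $(t,a)$ with $z^t=u$ and $a\in\mathcal D$. Its *image* is $\pi^t(a)$. The point is *fixed* if $a=c^t$, and then its image is $u$. Each vertex has at most $sq^g$ points, and two vertices are adjacent exactly when they have points with equal images. Choose one pair of points for each edge of $\Theta$. There are at most $(sq^g)^{2\ell}$ choices, and for each we bound the probability that all chosen pairs have equal images.

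The chosen pairs form a graph $\Theta'$ on the chosen points, obtained from $\Theta$ by splitting vertices. Since $\Theta$ is a tree, $\Theta'$ is a forest with $\ell$ edges, and the points in one component of $\Theta'$ belong to distinct vertices. If a component contains two fixed points, their images differ and the probability is zero. Otherwise, root each component at its fixed point, or arbitrarily if it has none. There are $\ell$ non-root points, and none of them is fixed.

Reveal the images one at a time, parents before children. When a non-root point $(t,a)$ is reached, $\pi^t$ has been evaluated on at most $s$ words: on $c^t$, and on at most $s-1$ other chosen words. All of them differ from $a$, so each agrees with $a$ in fewer than $g$ positions. Hence there are at least $L-sg$ positions $i$ at which $\pi^t_i(a_i)$ has not been revealed. These symbols are conditionally independent, and each is uniform on at least $q-s$ values. The image of $(t,a)$ therefore equals that of its parent with probability at most $(q-s)^{-(L-sg)}$. Multiplying over the non-root points and summing over the choices gives $\mathbf{Prob}(\Theta\subseteq\Gamma)\le p^\ell$.

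Finally, $q-s\ge q/2\ge q^{1-\gamma}$ and $q^L=2^K$, so
$$p\le s^22^{(2\gamma-(1-\gamma)(1-s\gamma))K}\le s^22^{-(1-(s+3)\gamma)K}=s^22^{-(1-\zeta/2)K}.$$
Thus $mp\le s^22^{-\zeta K/2}$. Since $s\zeta\ge4$, we also have $m(emp)^s=O(2^{-K})$. Lemma 6 completes the proof. ■

## 6 Non-approximability results

### 6.1 Reduction from hidden subspaces

Fix a finite field $\mathbb F$, integers $L>k$, and $0<\tau<1$. Problem SUBSPACE$(\mathbb F,L,k,\tau)$ has as input an $M\times N$ matrix over $\mathbb F$, where $M=\lceil N^\tau\rceil$. To generate it, choose uniform matrices $B\in\mathbb F^{M\times k}$ and $G\in\mathbb F^{k\times L}$, put the $L$ columns of $BG$ at random positions, and fill the other columns uniformly. The task is to find the planted positions.

**Hypothesis 1** *For every finite field $\mathbb F$, integer $R\ge2$, $0<\tau<1$ and $C$, there is a $k$ such that no randomized $O(N^C)$ time algorithm solves SUBSPACE$(\mathbb F,Rk,k,\tau)$ with probability at least $0.9$ for all large $N$.*

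This is the problem of learning a subspace with noise, introduced by Dodis, Kalai and Lovett [10]. Our parameters differ from theirs, as the subspace has constant dimension and contains few of the vectors. The problem is also closely related to decoding interleaved random codes [17].

For fixed $\mathbb F$, $R$ and $\tau$, the shortest linear dependency among the planted columns typically has size $\Omega(k)$. Enumeration and information set decoding therefore take time $N^{\Omega(k)}$. Lifting the columns to monomials, as in [8], helps when the planted columns outnumber the quadratic monomials in $k$ variables, which fails for large $k$. Hypothesis 1 asks only that the exponent of $N$ be unbounded.

**Theorem 5** *Assume Hypothesis 1, and let $1/2<\beta<1$ and $0<\varepsilon<2\beta-1$. Under $\mathcal P$, no randomized polynomial time algorithm finds a support set of size at most $(2\beta-\varepsilon)K$ with probability at least $1/2$ for all large $n$. In particular, none finds $H$ with this probability.*

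**Proof:** Suppose that such an algorithm exists. By (1), there is an algorithm $\mathcal A$ that finds $H$ with probability at least $1/2-o(1)$ in time $O(n^C)$, for some $C\ge3$. With $\gamma$ from (3), let $R=\lceil2/\gamma\rceil$, let $\mathbb F$ have $2^{R+4}$ elements, and fix $\tau$ with $\alpha\beta<\tau<1$. For every $k$, with $L=Rk$, we solve SUBSPACE$(\mathbb F,L,k,\tau)$ in time $O(N^{C+1})$.

Call $G$ *good* if $vG$ has fewer than $2k$ zeros for every nonzero $v\in\mathbb F^k$. A uniform $G$ fails to be good with probability at most
$$|\mathbb F|^k\,2^L\,|\mathbb F|^{-2k}=16^{-k}.$$
Assume from now on that $G$ is good.

Let $W=\lfloor N/L\rfloor$. Take the least $n\ge N\log^2N$ for which $K$ is a multiple of $(R+4)L$. Then $n=O(N\log^2N)$, and $n\ge KW$ for large $N$. Put $b=K/((R+4)L)$ and $r=(R+4)b$, and identify $\Sigma=\{0,1\}^r$ with $\mathbb F^b$. Let $\mathcal D_G\subseteq\Sigma^L$ consist of the $b\times L$ matrices whose rows lie in the row space of $G$. This code is $2k$-separated, $2k\le\gamma L$, and $q\to\infty$. So Theorem 4 applies to it.

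A *trial* proceeds as follows. Split the columns at random into $L$ groups of size $W$, discarding the remainder. Take $mb$ unused rows, and stack them $b$ at a time into $m$ tables. Run SIMULATION and then $\mathcal A$, and translate the answer into a set of columns.

With probability $(1+o(1))L^{-L}$, the $i$-th planted column lies in the $i$-th group for every $i$. The tables are then independent tables of the planted codeword problem for $\mathcal D_G$. By Theorem 4, the trial then returns the planted set with probability at least $1/2-o(1)$.

As $G$ is unknown, we make $\lceil\log N\rceil$ trials for each of the $O(1)$ good matrices. This uses $O(mb\log N)=N^{\alpha\beta+o(1)}\le M$ rows and $O(N^{C+1})$ time. Given $G$ and the planted positions, the trials are independent. So whp one of them returns the planted set.

It remains to recognize this set. Except with probability $N^L|\mathbb F|^{L+k-M}=o(1)$, any $L$ unplanted columns are linearly independent modulo the column space of $B$. Since $G$ is good, any $2k$ planted columns span that space, which whp has dimension $k$. Consider a set of $L$ columns, of which $j\ge1$ are unplanted. Either $j>k$, or the set contains at least $2k$ planted columns, because $R\ge3$. In both cases its rank exceeds $k$. Thus the planted set is the only set of $L$ columns of rank at most $k$.

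The overall success probability is at least $15/16-o(1)$, which contradicts Hypothesis 1. ■

Combining Theorem 5 with Lemma 2 and Theorem 1, we obtain the best polynomial time approximation ratio for the minimum support set under $\mathcal P$. Given Hypothesis 1, its infimum is $2\beta$ for $1/2<\beta<1$, and it is $1$ for $\beta>1$.

Hypothesis 1 is more than the argument needs. By Theorem 4, any hard family of $\gamma L$-separated codes, linear or not, would serve. That theorem also allows $r$ to be a large constant and $L=\Theta(\log n)$. If the planted codeword problem for some such family takes time $W^{\Omega(L)}$, then finding $H$ takes time $n^{\Omega(K)}$, matching Theorem 2 up to a constant factor in the exponent.

### 6.2 Reduction from sparse parities

Whether parities can be learned attribute-efficiently in polynomial time is an old question of Blum [5]; see [13] for algorithms. The following hypothesis is the standard form of a negative answer. The same problem is studied in cryptography as planted $k$-XOR [1].

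**Hypothesis 2** *There is a $\tau>0$ such that for every $C$ there is a $k$ with the following property. No randomized $O(N^C)$ time algorithm recovers every $k$-set $J\subseteq\{1,\dots,N\}$ from $N^\tau$ uniform examples $(w,\chi_J(w))$ with probability at least $0.9$ for all large $N$.*

**Theorem 6** *Assume Hypothesis 2. For every $C$ there is a $\beta>1/2$ such that, under $\mathcal P$, no randomized $O(n^C)$ time algorithm finds $H$ with probability at least $1/2$ for all large $n$. In particular, no polynomial time algorithm does so from $2^{(1/2+o(1))K}$ examples.*

**Proof:** We may assume $\tau\le1/4$ and $C\ge3$. Take $k$ from Hypothesis 2 for the exponent $C+1$, and put
$$\beta=\frac12+\frac{\tau}{8k},\quad n=\lceil N\log^2N\rceil,\quad r=\Big\lfloor\frac{\tau K}{2k}\Big\rfloor,\quad q=2^r,\quad K_0=K-kr .$$
Split the $N$ variables at random into $k$ groups of size $\lfloor N/k\rfloor$, discarding the remainder, and write $w_{ij}$ for the $j$-th variable of group $i$. With constant probability each group $i$ contains exactly one element $h_i$ of $J$. Assume that this happens.

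We build a data set with a known set $H_0$ of $K_0$ attributes, one block of $r$ attributes for each $(i,j)$, and uniform padding. Let $H$ consist of $H_0$ and the blocks $(i,h_i)$.

First draw all $x^t[H_0]$ uniformly. Whp no three examples collide on $H_0$, since $m^34^{-K_0}=o(1)$. If an example collides with no earlier one on $H_0$, draw its blocks and its label uniformly. If example $t'$ collides with an earlier example $t$, take a fresh parity example $(w,\sigma)$ and independent uniform nonzero vectors $a_1,\dots,a_k\in\mathbb F_2^r$. Draw each $\Delta_{ij}\in\mathbb F_2^r$ uniformly subject to $\langle a_i,\Delta_{ij}\rangle=w_{ij}$. Obtain the blocks of $x^{t'}$ by adding $\Delta$ to those of $x^t$, and set $y^{t'}=\sigma y^t$. Finally, permute the attributes at random.

The array $\Delta$ is uniform and independent of the $a_i$, and $\sigma=\prod_i(-1)^{\langle a_i,\Delta_{i,h_i}\rangle}$. If exactly $\ell$ of the blocks $\Delta_{i,h_i}$ are nonzero, then
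$$\mathbf E(\sigma\mid\Delta)=\big(-1/(q-1)\big)^\ell .$$
The model $\mathcal P$, given $H$ and the $x^t[H_0]$, has the same description except that $\sigma$ is unbiased when $\ell\ge1$. So each colliding pair contributes a Kullback–Leibler divergence of at most
$$q^{-k}\sum_{\ell\ge1}\binom k\ell(q-1)^\ell(q-1)^{-2\ell}=O(q^{-k-1}).$$
Whp there are at most $Km^22^{-K_0}$ colliding pairs. The total divergence is then $O(Km^22^{-K}/q)=O(K2^{-\tau K/(4k)})=o(1)$. By Pinsker's inequality, $H$ and the data are jointly within distance $o(1)$ of $\mathcal P$.

An $O(n^C)$ time algorithm for $H$ would therefore recover $J$ with constant probability from $Km^22^{-K_0}\le Kn^{3\tau/4}$ parity examples. Repeat this $\lceil\log N\rceil$ times, and test the candidates on $O(\log N)$ fresh examples. This recovers $J$ whp from at most $N^\tau$ examples in time $O(N^{C+1})$, a contradiction. ■

## 7 Conclusion and discussion

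We studied how many examples an efficient algorithm needs to find the essential attributes of a random function. About $2^{K/2}$ examples determine them, but under Hypothesis 1 polynomial time requires $2^{(1-o(1))K}$ examples, and the greedy algorithm attains this exponent. Several questions remain.

1. Can Theorem 5 be derived from Hypothesis 2, or from the hardness of learning parities with noise? From Hypothesis 2 we obtain only an exponent above $1/2$ that depends on the running time.

2. The factor $K^7$ in Theorem 1 has not been optimized, and the exact order of the threshold near $2^K$ is open.

3. We assumed $K\le\log n$. When examples outnumber attributes, Gaussian elimination solves the linear problems of Section 6. A reduction along our lines would then have to start from nonlinear codes.

4. The experiments of [7] also use random DNF formulas and dependent attributes. Our results do not cover these models.

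## References

[1] S. Agrawal, S. Saha, N. I. Schwartzbach, A. Vanukuri and P. N. Vasudevan, $k$-SUM in the sparse regime, CRYPTO, 2024.

[2] J. Arpe and R. Reischuk, When does greedy learning of relevant attributes succeed? A Fourier-based characterization, COCOON, 2007.

[3] L. Beretta, N. Harms and C. Koch, Feature selection and junta testing are statistically equivalent, arXiv:2505.04604, 2025.

[4] Q. Berthet and P. Rigollet, Complexity theoretic lower bounds for sparse principal component detection, COLT, 2013.

[5] A. Blum, On-line algorithms in machine learning, in *Online Algorithms*, Lecture Notes in Computer Science 1442, Springer, 1998.

[6] A. Blum and P. Langley, Selection of relevant features and examples in machine learning, *Artificial Intelligence*, 97 (1997) 245-271.

[7] E. Boros, T. Horiyama, T. Ibaraki, K. Makino and M. Yagiura, Finding small sets of essential attributes in binary data, DIMACS Technical Report 2000-10, 2000.

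[8] A. Chen, A. De and A. Vijayaraghavan, Learning a mixture of two subspaces over finite fields, ALT, 2021.

[9] Y. Crama, P. L. Hammer and T. Ibaraki, Cause-effect relationships and partially defined Boolean functions, *Annals of Operations Research*, 16 (1988) 299-326.

[10] Y. Dodis, Y. T. Kalai and S. Lovett, On cryptography with auxiliary input, STOC, 2009.

[11] R. G. Edwards and A. D. Sokal, Generalization of the Fortuin-Kasteleyn-Swendsen-Wang representation and Monte Carlo algorithm, *Physical Review D*, 38 (1988) 2009-2012.

[12] S. B. Hopkins, *Statistical Inference and the Sum of Squares Method*, PhD thesis, Cornell University, 2018.

[13] A. R. Klivans and R. A. Servedio, Toward attribute efficient learning of decision lists and parities, *Journal of Machine Learning Research*, 7 (2006) 587-602.

[14] D. Kunisky, Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing, arXiv:2403.07862, 2024.

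[15] E. Mossel, R. O'Donnell and R. A. Servedio, Learning functions of $k$ relevant variables, *Journal of Computer and System Sciences*, 69 (2004) 421-434.

[16] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[17] A. Porwal, L. Holzbaur, H. Liu, J. Renner, A. Wachter-Zeh and V. Weger, Interleaved Prange: A new generic decoder for interleaved codes, arXiv:2205.14068, 2022.

[18] R. A. Servedio, Computational sample complexity and attribute-efficient learning, *Journal of Computer and System Sciences*, 60 (2000) 161-178.

[19] G. Vardi, Hardness of learning juntas and decision trees from subexponential LWE, arXiv:2611.41514, 2026.

## Appendix: Proofs of lemmas

**Proof of Lemma 3:** For $j\in H$, the number $2^K\hat f(\{j\})$ is a sum of $2^K$ independent signs. Its absolute value is below $2^{K/2}K^{-3/2}$ with probability $O(K^{-3/2})$. Hence whp $\hat f(\{j\})^2\ge2^{-K}K^{-3}$ for all $j\in H$. This settles the case $2^{|S|}\le K^2$.

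Now let $2^{|S|}>K^2$, and let $\phi(u)$ be the mean of $f\chi_{\{j\}}$ given $x[S]=u$. By Parseval's identity,
$$\omega(S,j)=2^{-|S|}\sum_u\phi(u)^2 .$$
The $\phi(u)$ are independent averages of $2^{K-|S|}$ signs, so $\mathbf E(\phi(u)^2)=2^{|S|-K}$ and $\mathbf E(\phi(u)^4)\le3\cdot4^{|S|-K}$. By the Paley–Zygmund inequality, $\phi(u)^2\ge2^{|S|-K-1}$ with probability at least $1/12$. By Hoeffding's inequality, this holds for at least a fraction $1/24$ of all $u$, except with probability $e^{-\Omega(K^2)}$. Then $\omega(S,j)\ge2^{|S|-K}/48$. A union bound over at most $K2^K$ pairs $(S,j)$ finishes the proof. ■

**Proof of Lemma 5:** A binomial variable $X$ exceeds $6\mathbf E(X)+K^3$ with probability at most $2^{-K^3}$, by the Chernoff bound. Let $|S|\le K$ and $\lambda=m2^{-|S|}$, and note that $m\lambda\ge1$.

The number of examples with a given projection on $S$ is binomial with mean $\lambda$. The number of examples that collide with an earlier one is stochastically dominated by a binomial variable with mean $m\min\{1,\lambda\}$. A union bound over the $2^{O(K^2)}$ sets and projections gives (ii), and also
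$$\nu(S)\le\big(6m\min\{1,\lambda\}+K^3\big)(6\lambda+K^3)=O(K^6m\lambda),$$
which is (i).

Collisions of different pairs are pairwise independent, and $\mu\to\infty$. So $\nu(H)=(1+o(1))\mu$ whp, by Chebyshev's inequality. For $j\notin H$, the number $2\nu(H+j)-\nu(H)$ is the sum of $\chi_{\{j\}}(x^t)\chi_{\{j\}}(x^{t'})$ over the pairs colliding on $H$. Given the projections on $H$, this is a quadratic polynomial of norm $\sqrt{\nu(H)}$. By Lemma 4, whp it is $O(K^3\sqrt\mu)=o(\mu)$ for all $j$. ■

**Proof of Lemma 6:** Let $E$ be the event that all components of $\Gamma$ have at most $s$ vertices. If $E$ fails, then $\Gamma$ contains a tree on $s+1$ vertices. By Cayley's formula,
$$\mathbf{Prob}(\bar E)\le\binom m{s+1}(s+1)^{s-1}p^s\le m(emp)^s .$$

Let $y\in\{\pm1\}^U$ be the label vector. For $I\subseteq U$, define $\rho(I)=\mathbf E\big(\mathbf 1_E\prod_{u\in I}y_u\big)$. Averaging over the signs shows that $\rho(I)$ is the probability that $E$ holds and every component contains an even number of elements of $I$. In particular, $\rho(I)=0$ if $|I|$ is odd.

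Let $|I|=2j$, and suppose that this event occurs. In a spanning forest of $\Gamma$, pair up the elements of $I$ by paths of minimum total length. These paths are edge-disjoint, since two paths sharing an edge could be replaced by two of smaller total length. Their union is a forest whose trees have at most $s$ vertices, and its number of edges is the sum of the path lengths.

There are $(2j-1)!!$ pairings of $I$, and at most $m^{\ell-1}$ paths of length $\ell$ between two given vertices. Therefore
$$0\le\rho(I)\le(2j-1)!!\Big(\sum_{\ell\ge1}m^{\ell-1}p^\ell\Big)^j\le(2j-1)!!\,(2p)^j .$$
Since $((2j-1)!!)^2\le(2j)!$, it follows that
$$\sum_{I\ne\emptyset}\rho(I)^2\le\sum_{j\ge1}\binom m{2j}((2j-1)!!)^2(2p)^{2j}\le\sum_{j\ge1}(2mp)^{2j}\le(4mp)^2 .$$
By the Cauchy–Schwarz inequality and Parseval's identity,
$$\sum_{v\in\{\pm1\}^U}\Big|\mathbf{Prob}(E,\ y=v)-2^{-|U|}\,\mathbf{Prob}(E)\Big|\le4mp .$$
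Hence the distribution of $y$ is within distance $2mp+\mathbf{Prob}(\bar E)$ of the uniform one. ■
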